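# MINIMAL PASSIVE SOLUTIONS OF INVERSE QUADRATIC EIGENVALUE PROBLEMS WITH PARTIALLY MEASURED EIGENVECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a vibration test the eigenvectors are measured only at a few sensors. We seek positive definite mass and stiffness matrices and a positive semidefinite damping matrix that reproduce given eigenvalues, normalized sensor readings of the eigenvectors, and the frequency response which these define. For stable and observable data we obtain a necessary and sufficient condition for solvability, an exact formula for the least number of degrees of freedom, and a complete description of the possible spurious eigenvalues. All three are read off from the inertia of one symmetric pencil. If none of $2n$ given eigenvalues is real, then order $n$ suffices exactly when the usual passivity inequality also holds at negative squared frequencies. The solutions of that order then form, up to coordinates, a compact spectrahedron. When singular mass and stiffness matrices are allowed, we determine the least order for every symmetric rational positive real impedance.

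**Key words.** inverse quadratic eigenvalue problem, incomplete measurements, passivity, second-order realization, inertia

**AMS subject classifications.** 15A22, 65F18, 70J10, 93B20

## 1. Introduction.

We use the following conventions.

- $\mathcal S^n$ is the space of real symmetric $n\times n$ matrices. We write $A\succeq0$ for positive semidefinite and $A\succ0$ for positive definite.
- $\nu_+(A)$ and $\nu_-(A)$ count the positive and negative eigenvalues of $A\in\mathcal S^n$.
- $A|_{\mathcal U}$ is the restriction of the quadratic form of $A$ to a subspace $\mathcal U$. If $A|_{\mathcal U}=0$, then $\mathcal U$ is called $A$-*neutral*.
- A matrix is *stable* if all its eigenvalues have negative real part. Zeros and eigenvalues are counted with multiplicity.

A linear structure with $n$ degrees of freedom, loaded and observed at $m\ge1$ sensor positions, obeys

$$M\ddot x+C\dot x+Kx=Bu,\qquad y=B^Tx, \tag{1.1}$$

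where $M,C,K\in\mathcal S^n$ and $B\in\mathbb R^{n\times m}$ has rank $m$. We call (1.1) a *passive model of order $n$* if

$$M\succ0,\qquad C\succeq0,\qquad K\succ0.$$

The eigenvalues of $Q(s):=s^2M+sC+K$ are then nonzero and lie in the closed left half-plane [16]. The frequency response, or *receptance*, of the model is $B^TQ(s)^{-1}B$.

The inverse quadratic eigenvalue problem (IQEP) asks for a model with prescribed eigenpairs. Chu, Kuo, and Lin [6] showed that up to $n$ independent eigenvectors can be prescribed with $M\succ0$ and $K\succeq0$. Bai, Chu, and Sun [2] computed the nearest model with $M,K\succeq0$ by a dual Newton method. In both papers $n$ is given, $C$ need only be symmetric, and every component of the prescribed eigenvectors is known. The last assumption is what makes the problem convex.

A test, however, supplies only $m$ components of each eigenvector, and it does not supply $n$. We record its outcome as a *triple* $(\Lambda,\Phi,D)$ with

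$$\Lambda\in\mathbb R^{k\times k},\quad \Phi\in\mathbb R^{m\times k},\quad D\in\mathcal S^k,\qquad \operatorname{rank}\Phi=m,\quad \det D\neq0,\quad D\Lambda=\Lambda^TD.$$

Here $\Lambda$ holds the eigenvalues, $\Phi$ the sensor readings, and $D$ the normalization. For simple eigenpairs $(\lambda_j,x_j)$, the matrix $D$ is the real form of $\operatorname{diag}\{x_j^TQ'(\lambda_j)x_j\}$. The receptance defined by the data is

$$H(s):=\Phi(sI-\Lambda)^{-1}D^{-1}\Phi^T. \tag{1.2}$$

The *sensor IQEP* is to find a passive model and a matrix $X\in\mathbb R^{n\times k}$ such that

$$MX\Lambda^2+CX\Lambda+KX=0,\qquad B^TX=\Phi,\qquad X^TCX+X^TMX\Lambda+\Lambda^TX^TMX=D, \tag{1.3}$$

and

$$B^TQ(s)^{-1}B=H(s). \tag{1.4}$$

The remaining $2n-k$ eigenvalues of the model are called *spurious*. Since $X$ is unknown, the equations are nonlinear. Our main results use the following hypothesis, which says that every listed mode decays and is seen by the sensors.

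*Assumption* 1.1. $\Lambda$ is stable, and the triple is *observable*; that is, $\ker\Phi$ contains no nonzero $\Lambda$-invariant subspace.

Every real symmetric strictly proper rational matrix $H$ with $\det H\not\equiv0$ and all poles in the open left half-plane comes from such a triple, with $k$ equal to its McMillan degree [1, 17]. The sensor IQEP therefore includes the problem of turning an identified or reduced transfer function into a mechanical model.

For real $t$, define

$$N(t):=D(\Lambda^2+tI),\qquad \kappa(t):=m+\nu_+\big(N(t)|_{\ker\Phi}\big),\qquad F(t):=\Phi N(t)^{-1}\Phi^T, \tag{1.5}$$

the last wherever the symmetric matrix $N(t)$ is nonsingular. From (1.2),

$$H(-s)-H(s)=2sF(-s^2). \tag{1.6}$$

The Hermitian part of $i\omega H(i\omega)$ is thus $\omega^2F(\omega^2)$, and the classical passivity condition reads $F(t)\succeq0$ for $t\ge0$. Our main theorem shows that the order of a mechanical model is governed by the *negative* values of $t$.

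**THEOREM 1.2.** *Let Assumption* 1.1 *hold. The sensor IQEP has a solution of some order if and only if*

$$F(t)\succeq0\quad\text{for all real }t\text{ outside some compact subset of }(-\infty,0). \tag{1.7}$$

*In that case it has a solution of order $n$ if and only if*

$$n\ \ge\ n_*:=\max_{t\in\mathbb R}\kappa(t). \tag{1.8}$$

*Whether or not* (1.7) *holds, no passive model of order less than $n_*$ satisfies even one of* (1.3) *and* (1.4).

*Remark* 1.3. If singular $M$ and $K$ are admitted, as in [2], then stability and (1.7) can be replaced by classical passivity alone. Appendix A gives the least order in that setting.

Earlier work covers other parts of this question. When all $2n$ eigenvectors are known completely, the coefficients are given by the theory of self-adjoint Jordan triples [10]. Their definiteness was studied by Lancaster and Prells [11] and by Lancaster and Zaballa [12]. The identity $\Phi D^{-1}\Phi^T=0$, which follows from (1.7) on letting $t\to\pm\infty$, is the properness condition of modal analysis [3].

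For $m<n$, second-order realizations without symmetry or definiteness were considered in [14]. The closest work known to us is that of Dorschky, Reis, and Voigt [7]. They relate second-order realizability to the sign characteristics of the real zeros and construct reduced models with $M,K\succ0$, but their construction does not guarantee $C\succeq0$.

In circuit theory the order $n$ is the number of meshes. Foster [9] studied scalar two-mesh impedances, and Brune [4] realized all scalar rational positive real functions without prescribing the number of meshes. Reciprocal state-space synthesis [1, 17] minimizes the number of reactive elements, which corresponds to $\operatorname{rank}M+\operatorname{rank}K$ and not to $n$. We are not aware of an earlier formula for the least order, even for $m=1$.

Our approach is to take $\ker X$ as the unknown. For $k=2n$, a passive solution turns out to be the same thing as an $n$-dimensional subspace of $\ker\Phi$ on which all the forms $N(t)$ are nonpositive. Since $N(t)$ is affine in $t$, the existence of such a subspace can be decided one $t$ at a time.

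Section 2 collects facts on inertia, and section 3 gives the subspace reformulation. Section 4 characterizes the spurious eigenvalues, proves Theorem 1.2, and states the construction as an algorithm. Section 5 treats data without real eigenvalues and gives an example. Section 6 concludes.

## 2. Preliminaries.

For any triple, the bordered matrix $\left[\begin{smallmatrix}N(t)&\Phi^T\\ \Phi&0\end{smallmatrix}\right]$ has exactly $m+\nu_+(N(t)|_{\ker\Phi})$ positive eigenvalues [5]. Taking a Schur complement gives

$$\kappa(t)=\nu_+(N(t))+\nu_-(F(t))\qquad\text{if }\det N(t)\ne0. \tag{2.1}$$

Positive eigenvalues persist under small perturbations, so

$$\kappa(t)\le\kappa(t')\qquad\text{for all }t'\text{ near }t. \tag{2.2}$$

In particular, a constant upper bound on $\kappa$ that holds outside a finite set holds everywhere.

Put $\pi_\pm:=\nu_\pm(D)$, so that $\pi_++\pi_-=k$. If $\Lambda$ is stable, then $N(t)$ is nonsingular for $t\ge0$, and $N(0)=\Lambda^TD\Lambda$. Hence, for some $\varepsilon>0$,

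$$\nu_+(N(t))=\pi_+\quad(t\ge-\varepsilon),\qquad \nu_+(N(t))=\pi_-\quad(t\le-1/\varepsilon). \tag{2.3}$$

Every model (1.1) with nonsingular $M$ has a *companion triple*

$$\widehat\Lambda=\begin{bmatrix}0&I\\-M^{-1}K&-M^{-1}C\end{bmatrix},\qquad \widehat\Phi=\begin{bmatrix}B^T&0\end{bmatrix},\qquad \widehat D=\begin{bmatrix}C&M\\M&0\end{bmatrix}.$$

We mark the quantities formed from it by a hat. Direct multiplication gives

$$\widehat D\widehat\Lambda=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad \widehat N(t)=\begin{bmatrix}tC&tM-K\\tM-K&-C\end{bmatrix}. \tag{2.4}$$

The Schur complement of the lower right block of $\widehat D(sI-\widehat\Lambda)$ is $Q(s)$. Therefore $\widehat H(s)=B^TQ(s)^{-1}B$ and $\det Q(s)=\det M\,\det(sI-\widehat\Lambda)$. The equations (1.3) are equivalent to

$$\widehat\Lambda T=T\Lambda,\qquad \widehat\Phi T=\Phi,\qquad T^T\widehat DT=D,\qquad\text{where }T:=\begin{bmatrix}X\\X\Lambda\end{bmatrix}. \tag{2.5}$$

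**PROPOSITION 2.1.** *For a model of order $n$ with nonsingular $M$, we have $\widehat\kappa(t)\le n+\nu_-(C)$ for all $t$. If* (1.3) *holds, then also $\kappa(t)\le\widehat\kappa(t)$.*

*Proof.* The space $\ker\widehat\Phi$ has dimension $2n-m$ and contains $\{0\}\times\mathbb R^n$, where $\widehat N(t)$ equals $-C$. So it contains a nonpositive subspace of dimension $n-\nu_-(C)$, which gives the first bound. Under (2.5), $T$ maps $\ker\Phi$ into $\ker\widehat\Phi$ and $N(t)=T^T\widehat N(t)T$. This gives the second. ∎

The next lemma compares the two triples when only the receptances agree.

**LEMMA 2.2.** *Let $(\Lambda,\Phi,D)$ be observable, and let a model with nonsingular $M$ satisfy* (1.4). *Then*

$$h(s):=\det(sI-\widehat\Lambda)/\det(sI-\Lambda)$$

*is a polynomial. Moreover, there are an integer $w\ge0$ and possibly empty matrices $\Lambda_0,D_0$ with the following properties:*

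(i) *$D_0$ is nonsingular, and $D_0$ and $D_0\Lambda_0$ are symmetric;*

(ii) *$\det(sI-\Lambda_0)$ divides $h$;*

(iii) *whenever $\widehat N(t)$ is nonsingular,*

$$\widehat\kappa(t)-\kappa(t)=\nu_+(\widehat N(t))-\nu_+(N(t))=w+\nu_+\big(D_0(\Lambda_0^2+tI)\big). \tag{2.6}$$

*Proof.* For a finite sequence $u=(u_0,u_1,\dots)$ in $\mathbb R^m$, let $v(u):=\sum_j\Lambda^jD^{-1}\Phi^Tu_j$, and define $\widehat v(u)$ likewise. A vector that is $D$-orthogonal to every $v(u)$ is annihilated by every $\Phi\Lambda^j$. By observability, the vectors $v(u)$ therefore fill $\mathbb R^k$.

The matrices $\Phi\Lambda^jD^{-1}\Phi^T$ are the Laurent coefficients of $H=\widehat H$ at infinity. Hence

$$v(u)^TDv(u')=\widehat v(u)^T\widehat D\,\widehat v(u').$$

Let $\mathcal R$ be the space of all $\widehat v(u)$, let $\perp$ denote the $\widehat D$-orthogonal complement, and put $\mathcal W:=\mathcal R\cap\mathcal R^\perp$. The spaces $\mathcal R$, $\mathcal R^\perp$, and $\mathcal W$ are $\widehat\Lambda$-invariant. By the displayed identity, $\widehat v(u)\mapsto v(u)$ is a well-defined map of $\mathcal R$ onto $\mathbb R^k$ with kernel $\mathcal W$. It identifies the operator and the form induced on $\mathcal R/\mathcal W$ with $\Lambda$ and $D$.

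Let $\Lambda_0$ and $D_0$ be the operator and the nondegenerate form induced on $\mathcal R^\perp/\mathcal W$, and let $w:=\dim\mathcal W$. Since

$$\mathcal W^\perp/\mathcal W=(\mathcal R/\mathcal W)\oplus(\mathcal R^\perp/\mathcal W),$$

the product $\det(sI-\Lambda)\det(sI-\Lambda_0)$ divides $\det(sI-\widehat\Lambda)$. It remains to prove (iii).

If $\widehat N(t)$ is nonsingular, then so is $N(t)$, and $(\widehat\Lambda^2+tI)\mathcal W=\mathcal W$. Thus $\mathcal W$ is $\widehat N(t)$-neutral, and its $\widehat N(t)$-orthogonal complement is $\mathcal W^\perp$. By the Witt decomposition, $\nu_+(\widehat N(t))$ equals $w$ plus the positive index of the form induced on $\mathcal W^\perp/\mathcal W$. That form is $N(t)\oplus D_0(\Lambda_0^2+tI)$, which proves the second equality in (2.6). The first follows from (2.1), because $\widehat F=F$ by (1.6). ∎

Our last tool is a subspace version of Finsler's lemma. For Hermitian matrices, statements of this type belong to the theory of higher rank numerical ranges of Li and Sze [13]. We need a real subspace and give a direct proof.

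**LEMMA 2.3.** *Let $P,D\in\mathcal S^{2n}$ with $D$ nonsingular, and suppose that $\nu_+(P+tD)\le n$ for all $t\in\mathbb R$. Then there is an $n$-dimensional $D$-neutral subspace $\mathcal U\subset\mathbb R^{2n}$ with $P|_{\mathcal U}\preceq0$.*

*Proof.* The symmetric $P$ for which $D^{-1}P$ has distinct eigenvalues form a Zariski open set, which is nonempty as one sees by diagonalizing $D$. We can reach this set by subtracting an arbitrarily small positive definite matrix from $P$, and doing so preserves the hypothesis. Since the Grassmannian is compact, it suffices to treat this case.

The space $\mathbb R^{2n}$ then splits into $2l$ eigenlines of $D^{-1}P$ and $n-l$ planes belonging to nonreal eigenvalues. The summands are mutually orthogonal for both $D$ and $P$.

On each plane, $P+tD$ is nonsingular for every real $t$. Comparing $t\to+\infty$ with $t\to-\infty$ shows that both $D$ and $P+tD$ have one eigenvalue of each sign there. In a suitable basis,

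$$D=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad P=\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix}.$$

Taking $t=-\beta$ gives $\alpha\gamma<0$. So one of the two basis vectors is $D$-neutral and $P$-negative.

On the lines, choose vectors $e_i$ with

$$e_i^T(P+tD)e_i=\epsilon_i(t-t_i),\qquad \epsilon_i=\pm1,\qquad t_1<\dots<t_{2l}.$$

At most $l$ of these numbers are positive for any $t$. Letting $t\to\pm\infty$ shows that each sign occurs $l$ times. Just to the right of $t_j$, the number of positive values is $l+\epsilon_1+\dots+\epsilon_j$. Hence all partial sums of the $\epsilon_i$ are nonpositive, and the $q$th minus sign precedes the $q$th plus sign for every $q$. If these occur at positions $i<j$, then $e_i+e_j$ is $D$-neutral and has $P$-value $t_i-t_j<0$.

We have found $(n-l)+l$ independent vectors, mutually orthogonal for both forms. Their span is the required subspace. ∎

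## 3. Subspace reformulation.

In this section $k=2n$, and we look for solutions of order $n$. Section 4 will append unobservable modes to the data, so we replace Assumption 1.1 by the weaker condition

$$\Lambda\text{ is stable, and }\ker\Phi\text{ contains no nonzero }\Lambda\text{-invariant }D\text{-neutral subspace.} \tag{3.1}$$

**DEFINITION 3.1.** *A subspace $\mathcal U\subset\mathbb R^{2n}$ is admissible if*

$$\dim\mathcal U=n,\qquad \mathcal U\subset\ker\Phi,\qquad D|_{\mathcal U}=0,\qquad (D\Lambda^2)|_{\mathcal U}\preceq0.$$

Two solutions are *equivalent* if they differ by a change of coordinates

$$(M,C,K,B,X)\mapsto(S^TMS,\ S^TCS,\ S^TKS,\ S^TB,\ S^{-1}X).$$

**PROPOSITION 3.2.** *Let $k=2n$ and let* (3.1) *hold. Then $X\mapsto\ker X$ is a bijection from the equivalence classes of solutions of order $n$ onto the admissible subspaces. With $T$ as in* (2.5), *the model is recovered from*

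$$T^{-T}DT^{-1}=\begin{bmatrix}C&M\\M&0\end{bmatrix},\qquad T^{-T}D\Lambda T^{-1}=\begin{bmatrix}-K&0\\0&M\end{bmatrix},\qquad \Phi=B^TX. \tag{3.2}$$

*Proof.* For a solution of order $n$, the matrix $T$ is square, and it is nonsingular by (2.5). Hence (3.2) holds, and $\ker X=T^{-1}(\{0\}\times\mathbb R^n)$ is admissible by (2.4). The kernel determines $X$ up to a nonsingular left factor, so the map is injective.

Conversely, let $\mathcal U$ be admissible, and choose $X\in\mathbb R^{n\times2n}$ with kernel $\mathcal U$. Note that $\mathcal U$ equals its own $D$-orthogonal complement.

First we show that $T$ is *nonsingular*. Let $v\in\ker T$, so that $v,\Lambda v\in\mathcal U$. Then

$$v^TD\Lambda^2v=(\Lambda v)^TD(\Lambda v)=0.$$

Since $D\Lambda^2$ is semidefinite on $\mathcal U$, we get $u^TD\Lambda^2v=0$ for all $u\in\mathcal U$. Therefore $\Lambda^2v\in\mathcal U$, and so $\Lambda v\in\ker T$. Thus $\ker T$ is an invariant neutral subspace of $\ker\Phi$, and it is zero by (3.1).

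Next we *construct the model*. For some blocks $A_0$, $A_1$, $M$, and $C=C^T$, with $M$ nonsingular,

$$T\Lambda T^{-1}=\begin{bmatrix}0&I\\A_0&A_1\end{bmatrix},\qquad T^{-T}DT^{-1}=\begin{bmatrix}C&M\\M^T&0\end{bmatrix}.$$

The matrix

$$T^{-T}D\Lambda T^{-1}=\begin{bmatrix}MA_0&C+MA_1\\0&M^T\end{bmatrix}$$

is symmetric. Hence $M$ and $K:=-MA_0$ are symmetric, and $MA_1=-C$. Because $\ker X\subset\ker\Phi$, we have $\Phi=B^TX$ for some $B$ of rank $m$. Now (2.5) holds with $T$ nonsingular, which gives both (1.3) and (1.4).

Finally we prove *passivity*. By (2.4), the inequality $(D\Lambda^2)|_{\mathcal U}\preceq0$ says that $C\succeq0$. The energy matrix $E:=\operatorname{diag}\{K,M\}$ satisfies

$$\widehat\Lambda^TE+E\widehat\Lambda=-2\operatorname{diag}\{0,C\}.$$

Since $\widehat\Lambda$ is similar to the stable matrix $\Lambda$,

$$E=2\int_0^\infty e^{\tau\widehat\Lambda^T}\operatorname{diag}\{0,C\}\,e^{\tau\widehat\Lambda}\,d\tau\succeq0.$$

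We know that $M$ is nonsingular, and so is $K$ because $0$ is not an eigenvalue. Thus $M,K\succ0$. ∎

**THEOREM 3.3.** *Let $k=2n$ and let* (3.1) *hold. The sensor IQEP has a solution of order $n$ if and only if $\kappa(t)\le n$ for all $t\in\mathbb R$.*

*Proof.* Necessity is Proposition 2.1. For sufficiency, put $P_j:=D\Lambda^2+j\Phi^T\Phi$ for $j=1,2,\dots$. The form $P_j+tD$ agrees with $N(t)$ on $\ker\Phi$, which has codimension $m$. Hence $\nu_+(P_j+tD)\le\kappa(t)\le n$.

Lemma 2.3 yields matrices $V_j\in\mathbb R^{2n\times n}$ with orthonormal columns such that

$$V_j^TDV_j=0,\qquad V_j^TD\Lambda^2V_j+j(\Phi V_j)^T(\Phi V_j)\preceq0.$$

It follows that $\Phi V_j\to0$ and $V_j^TD\Lambda^2V_j\preceq0$. The range of any accumulation point of $\{V_j\}$ is admissible, and Proposition 3.2 applies. ∎

## 4. Spurious eigenvalues and the least order.

We return to arbitrary $k$. By Lemma 2.2, every passive model with receptance $H$ satisfies

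$$\det Q(s)=\det M\cdot\det(sI-\Lambda)\cdot h(s) \tag{4.1}$$

for a monic real polynomial $h$. The zeros of $h$ are the spurious eigenvalues, and they are nonzero and lie in the closed left half-plane. The next theorem identifies all $h$ that occur. For $s>0$, let $z_<(s)$ be the number of zeros of $h$ in $(-s,0)$, and let $z_>(s)$ be the number in $(-\infty,-s)$.

**THEOREM 4.1.** *Let Assumption* 1.1 *hold. Let $h$ be a monic real polynomial of degree $2n-k$ whose zeros are nonzero and lie in the closed left half-plane. The following are equivalent:*

(a) *The sensor IQEP has a solution of order $n$ satisfying* (4.1).

(b) *Some passive model of order $n$ satisfies* (1.4) *and* (4.1).

(c) *$F(t)\succeq0$ for all $t\ge0$, and for every $s>0$,*

$$z_<(s)\ge\kappa(-s^2)-\pi_+,\qquad z_>(s)\ge\kappa(-s^2)-\pi_-. \tag{4.2}$$

*Proof.* Clearly (a) implies (b).

*Proof that* (b) *implies* (c). By (1.6),

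$$F(-s^2)=B^TQ(-s)^{-1}CQ(s)^{-1}B.$$

Taking $s=i\omega$ and using continuity gives $F(t)\succeq0$ for $t\ge0$.

Let $g(t)$ be the right-hand side of (2.6). By Proposition 2.1, $\kappa(t)\le n-g(t)$ outside a finite set. Both $\widehat D$ and $\widehat N(0)=\widehat\Lambda^T\widehat D\widehat\Lambda$ have $n$ eigenvalues of each sign. Hence (2.3) and (2.6) give

$$g(0)=n-\pi_+,\qquad g(t)=n-\pi_-\quad\text{for all sufficiently negative }t.$$

As $t$ passes a point $-r^2$ with $r>0$, the function $g$ changes by at most $\dim\ker(\Lambda_0^2-r^2I)$. Since $h(r)\ne0$, this dimension is at most the multiplicity of $-r$ as a zero of $h$. Moving to $-s^2$ from $0$ and from $-\infty$, we obtain

$$g(-s^2)\ge n-\pi_+-z_<(s),\qquad g(-s^2)\ge n-\pi_--z_>(s)$$

for all but finitely many $s$. This proves (4.2) for those $s$. At an exceptional $s$, use (2.2), approaching $s$ from below for the first inequality and from above for the second.

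*Proof that* (c) *implies* (a). Any factor $s^2+cs+d$ of $h$ with $c\ge0$ and $d>0$ can be supplied at the end by an uncoupled oscillator, with zero rows added to $B$ and $X$. The nonreal zeros do not enter (4.2), so we may assume that

$$h(s)=\prod_{i=1}^{\rho}(s+r_i),\qquad 0<r_1\le\dots\le r_\rho,\qquad \rho=2n-k.$$

By (2.1) and (2.3), $\kappa(-s^2)\ge\pi_+$ for small $s$ and $\kappa(-s^2)\ge\pi_-$ for large $s$. Then (4.2) gives $\rho\ge|\pi_+-\pi_-|$. Consequently

$$a:=n-\pi_+\ge0,\qquad b:=n-\pi_-\ge0,\qquad a+b=\rho.$$

Define a triple of size $2n$ by

$$\Lambda':=\operatorname{diag}\{\Lambda,-r_1,\dots,-r_\rho\},\qquad \Phi':=\begin{bmatrix}\Phi&0\end{bmatrix},\qquad D':=\operatorname{diag}\{D,I_a,-I_b\}. \tag{4.3}$$

Its receptance is still $H$, and

$$\kappa'(t)=\kappa(t)+\#\{i\le a:\ r_i^2+t>0\}+\#\{i>a:\ r_i^2+t<0\}.$$

For $t\ge0$ we have $\kappa(t)=\pi_+$, so $\kappa'(t)=n$. Now let $t=-s^2$ with $s$ different from every $r_i$.

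- If $z_<(s)\le a$, then $\kappa'(t)=\kappa(t)+a-z_<(s)\le\pi_++a=n$.
- If $z_<(s)>a$, then $\kappa'(t)=\kappa(t)+b-z_>(s)\le\pi_-+b=n$.

If $a,b\ge1$ and $r_a=r_{a+1}$, delete these two coordinates and assign the factor $(s+r_a)^2$ to an uncoupled oscillator. This lowers $n$ by one, and it lowers $\kappa'(t)$ by one for $t\ne-r_a^2$. By repeating the step, we may assume that equal $r_i$ carry equal signs in $D'$. The bound $\kappa'\le n$ holds outside a finite set, and hence everywhere by (2.2).

By observability, a $\Lambda'$-invariant subspace of $\ker\Phi'$ lies in the span of the added coordinates. If it is nonzero, it contains an eigenvector for some $-r_i$. Such a vector is not $D'$-neutral, because equal $r_i$ carry equal signs. Thus the triple (4.3) satisfies (3.1), and Theorem 3.3 gives a solution for it. This model satisfies (1.4) and (4.1), and the first $k$ columns of its eigenvector matrix satisfy (1.3). ∎

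*Proof of Theorem* 1.2. Consider a passive model of order $n$. If it satisfies (1.3), then $n\ge n_*$ by Proposition 2.1. If it satisfies (1.4), then $\kappa\le\widehat\kappa\le n$ outside a finite set by (2.6), and again $n\ge n_*$.

In the second case, Theorem 4.1 also gives $F(t)\succeq0$ for $t\ge0$, together with (4.2). We have $z_<(s)=0$ for small $s$ and $z_>(s)=0$ for large $s$. By (2.1) and (2.3), $\nu_-(F(-s^2))=0$ for all such $s$. This proves (1.7).

Conversely, assume (1.7) and let $n\ge n_*$. By (2.1) and (2.3), there is $r\in(0,1)$ such that

$$\kappa(-s^2)=\pi_+\quad(0<s\le r),\qquad \kappa(-s^2)=\pi_-\quad(s\ge1/r). \tag{4.4}$$

In particular, $n\ge\pi_\pm$. Choose $h$ with $n-\pi_+$ zeros in $[-r,0)$ and $n-\pi_-$ zeros in $(-\infty,-1/r]$. The first inequality in (4.2) follows from (4.4) for $s\le r$, and from $\kappa\le n$ for $s>r$. The second follows in the same way. Theorem 4.1 now gives a solution of order $n$. ∎

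Under Assumption 1.1 and (1.7), the proofs give the following construction.

**ALGORITHM 4.2** (passive model of least order).

*Step* 0. Compute $n:=n_*$ and a number $r$ satisfying (4.4).

*Step* 1. Choose $n-\pi_+$ distinct numbers in $(0,r]$ and $n-\pi_-$ distinct numbers in $[1/r,\infty)$. Using them as the $r_i$, replace the data by (4.3).

*Step* 2. Find an admissible subspace $\mathcal U$.

*Step* 3. Choose $X$ with $\ker X=\mathcal U$, and read off $M,C,K,B$ from (3.2).

Two comments are in order.

- *Avoiding the limits in Step* 2. Every admissible subspace contains $\mathcal Z:=\operatorname{range}(D^{-1}\Phi^T)$, the $D$-orthogonal complement of $\ker\Phi$. Suppose that $\Phi\Lambda^2D^{-1}\Phi^T$ is nonsingular, so that $D\Lambda^2$ is negative definite on $\mathcal Z$. Let $\mathcal V$ be the $D\Lambda^2$-orthogonal complement of $\mathcal Z$ in $\ker\Phi$. Then $\dim\mathcal V=2(n-m)$, the form $D|_{\mathcal V}$ is nonsingular, and Lemma 2.3 applies on $\mathcal V$. Adding $\mathcal Z$ to the resulting subspace gives $\mathcal U$. If the pencil on $\mathcal V$ has simple eigenvalues, this takes one eigendecomposition and the pairing in the proof of that lemma.
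- *Removing indefinite damping.* Suppose that $H$ is already the receptance of a symmetric model of order $n_0$ with nonsingular $M$ and indefinite $C$, as may happen in [7]. Proposition 2.1 and (2.6) give $n_*\le n_0+\nu_-(C)$. So at most one extra degree of freedom per negative eigenvalue of $C$ yields a passive model with exactly the same response.

## 5. Underdamped data.

In this section Assumption 1.1 holds and $\Lambda$ has no real eigenvalue, which is the usual situation in structural testing. Write $k=2n$. Then $\Lambda^2$ has no real eigenvalue either. So $N(t)$ is nonsingular for all real $t$ and has $n$ eigenvalues of each sign.

**THEOREM 5.1.** *For such data, let $q:=\max_{t\in\mathbb R}\nu_-(F(t))$, so that $q\le m$.*

(i) *A solution of order $n$ exists if and only if $F(t)\succeq0$ for all $t\in\mathbb R$.*

(ii) *If* (1.7) *holds, then the least order is $n+q$, and every passive model with receptance $H$ has at least $2q$ real eigenvalues.*

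*Proof.* We have $\pi_\pm=n$ and $\kappa(t)=n+\nu_-(F(t))$. Apply Theorem 1.2 and (4.2). ∎

The convexity on which [2] relies appears to be lost once $X$ is unknown. For underdamped data it is restored by a change of variables.

**THEOREM 5.2.** *For such data there is a basis of $\mathbb R^{2n}$ in which*

$$D=\begin{bmatrix}0&I\\I&0\end{bmatrix},\qquad D\Lambda^2=\begin{bmatrix}-P_0&P_1^T\\P_1&P_2\end{bmatrix},\qquad \Phi=\begin{bmatrix}\Phi_1&\Phi_2\end{bmatrix},$$

*with $P_0,P_2\succ0$. In any such basis, the formula $X=\begin{bmatrix}-Y&I\end{bmatrix}$ identifies the equivalence classes of solutions of order $n$ with the compact convex set of all $Y\in\mathbb R^{n\times n}$ such that*

$$Y^T=-Y,\qquad \Phi_1+\Phi_2Y=0,\qquad \begin{bmatrix}P_0-P_1^TY-Y^TP_1&Y^T\\Y&P_2^{-1}\end{bmatrix}\succeq0. \tag{5.1}$$

*Proof.* For small $\varepsilon>0$, the matrices $D^{-1}(\pm D\Lambda^2+\varepsilon I)$ have no real eigenvalue. Hence Lemma 2.3 applies to both $P=\pm D\Lambda^2+\varepsilon I$. It gives $n$-dimensional neutral subspaces $\mathcal U_-$ and $\mathcal U_+$ on which $D\Lambda^2$ is negative and positive definite, respectively. They are complementary, and bases of them that are dual with respect to $D$ give the stated form.

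An admissible subspace meets $\mathcal U_+$ only in $0$, so it is a graph $\{(u,Yu):u\in\mathbb R^n\}$. For a graph, Definition 3.1 becomes the two equations in (5.1) together with

$$Y^TP_2Y+P_1^TY+Y^TP_1\preceq P_0.$$

This inequality bounds $Y$, and by a Schur complement it is equivalent to the last condition in (5.1). Proposition 3.2 completes the proof. ∎

The matrix $Y$ plays the role of the orthogonal parameter of Lancaster and Prells [11]. In this coordinate, passivity is a convex constraint and the measurements are linear ones. Selecting the solution whose block matrix in (5.1) is nearest to a given matrix is thus a conic least-squares problem of the type studied in [2, section 2].

For one sensor, Theorem 5.1 determines how an underdamped spectrum can change when one degree of freedom is clamped. Without damping, the answer is Cauchy interlacing, whose sufficiency is due to Fan and Pall [8]. A tridiagonal damped version, without sign constraints, was studied in [15].

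**COROLLARY 5.3.** *Let $n\ge2$, and let $a$ and $b$ be coprime monic real polynomials of degrees $2n$ and $2n-2$. Suppose that the zeros of $a$ are nonreal and have negative real part. Define the polynomial $f$ by*

$$a(s)b(-s)-a(-s)b(s)=2sf(-s^2).$$

*There is a passive pencil $Q$ of order $n$ whose determinant is a constant multiple of $a$, and whose trailing principal minor of order $n-1$ is a constant multiple of $b$, if and only if $f\ge0$ on $\mathbb R$.*

*Proof.* By Cramer's rule, a scaling, and a change of coordinates taking $B$ to the first unit vector, such a pencil exists exactly when $H=b/a$ is the receptance of a passive model of order $n$. By (1.6), $F(t)=f(t)/(a(s)a(-s))$ with $t=-s^2$. The denominator is positive for all real $t$. Apply Theorems 4.1 and 5.1. ∎

*Example* 5.4. For $0\le d\le2$, let $H=b/a$, where

$$b(s)=s^2+s+1,\qquad a(s)=(s^2+ds+1)\,b(s)+s^2.$$

These polynomials are coprime, and $a>0$ on $\mathbb R$. With $u=s+1/s$ we have $a(s)/s^2=(u+d)(u+1)+1$. Since $\operatorname{Re}u$ and $\operatorname{Re}s$ have the same sign, the zeros of $a$ lie in the open left half-plane. We find

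$$f(t)=d(t^2-t+1)+t.$$

Thus $H$ has degree four and is passive in the classical sense for every such $d$. Nevertheless, three different cases occur.

- If $d\ge1/3$, then $f\ge0$ on $\mathbb R$ and the least order is $2$. For $d=1/3$, a model is
$$M=\begin{bmatrix}4/3&1\\1&3\end{bmatrix},\quad C=\begin{bmatrix}0&0\\0&3\end{bmatrix},\quad K=\begin{bmatrix}4/3&-1\\-1&3\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix}.$$
- If $0<d<1/3$, then $f$ has two simple negative zeros and the least order is $3$. This persists under small changes of the coefficients of $a$ and $b$. For $d=4/21$ we have $f(t)=(4t+1)(t+4)/21$. By Theorem 4.1, every passive model with this receptance has an eigenvalue in $[-1/2,0)$ and another in $(-\infty,-2]$, and every such pair occurs at order $3$.
- If $d=0$, then (1.7) fails, and no passive model of any order has receptance $H$.

Taking $H$ times the $m\times m$ identity in the second case shows that the bound $q\le m$ in Theorem 5.1 is attained.

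## 6. Conclusions.

For stable and observable sensor data, we have determined when a passive model reproduces the modes and their receptance, how many degrees of freedom it needs, and which spurious eigenvalues it can have. Classical passivity and the McMillan degree do not answer these questions. The missing information is the inertia of $D(\Lambda^2+tI)$ on $\ker\Phi$ for negative $t$.

Two problems remain. One may keep (1.3) and drop (1.4), so that unlisted modes may contribute to the response. The least order is then still $n_*$ when (1.7) holds, but otherwise we have proved only that $n_*$ is a lower bound. Also, our models are in general dense, and we have not treated prescribed sparsity patterns.

## Appendix A.

Here we allow singular mass and stiffness matrices and undamped modes. A *semidefinite model with $p$ internal degrees of freedom* consists of $M,C,K\succeq0$ of order $m+p$ such that the trailing $p\times p$ block of $Q$ satisfies $Q_{22}(1)\succ0$. Then $Q_{22}(s)\succ0$ for all $s>0$. The *dynamic stiffness* of the model is

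$$\Delta(s)=Q_{11}(s)-Q_{12}(s)Q_{22}(s)^{-1}Q_{21}(s).$$

Its impedance $Z(s):=\Delta(s)/s$ is symmetric and *positive real*; that is, $Z$ is real rational and analytic in $\operatorname{Re}s>0$, with $Z+Z^*$ positive semidefinite there.

Conversely, let $Z$ be any symmetric positive real $m\times m$ matrix. Put $\Delta(s):=sZ(s)$, and let $\delta$ be the McMillan degree of $\Delta$, poles at infinity included. Fix distinct positive numbers $\sigma_1,\dots,\sigma_J$ with $J\ge\delta+2m$. Define

$$L_t(\sigma,\tau):=\frac{(\tau^2+t)\Delta(\sigma)-(\sigma^2+t)\Delta(\tau)}{\sigma-\tau},$$

extended by continuity to $\sigma=\tau$. Let $\ell_t$ be the quadratic form

$$\ell_t(\xi):=\sum_{i,j}\xi_i^TL_t(\sigma_i,\sigma_j)\xi_j\qquad\text{on}\qquad \Xi:=\Big\{\xi\in(\mathbb R^m)^J:\ \sum_j\xi_j=0\Big\}.$$

**THEOREM A.1.** *For every symmetric positive real $Z$, the least number of internal degrees of freedom of a semidefinite model with impedance $Z$ is*

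$$p_*:=\max_{t\in\mathbb R}\nu_+(\ell_t).$$

*Proof.* We begin with the *lower bound*. Given a model with $p$ internal degrees of freedom, put

$$V(\sigma):=\begin{bmatrix}I\\-Q_{22}(\sigma)^{-1}Q_{21}(\sigma)\end{bmatrix}.$$

Then $V(\sigma)^TQ(\sigma)V(\tau)=\Delta(\sigma)$ and $V(\sigma)^TQ(\tau)V(\tau)=\Delta(\tau)$. Hence

$$L_t(\sigma,\tau)=V(\sigma)^T\big[(\sigma+\tau)(tM-K)+(t-\sigma\tau)C\big]V(\tau).$$

With $x:=\sum_jV(\sigma_j)\xi_j$ and $y:=\sum_j\sigma_jV(\sigma_j)\xi_j$, this gives

$$\ell_t(\xi)=t\,x^TCx+2x^T(tM-K)y-y^TCy. \tag{A.1}$$

The first $m$ entries of $x$ vanish on $\Xi$. So $x=0$, and hence $\ell_t\le0$, on a subspace of $\Xi$ of codimension at most $p$. Therefore $p_*\le p$.

For the *upper bound*, let $\varepsilon>0$ and put

$$\Delta_\varepsilon(s):=\Delta(s)+\varepsilon(s^2+s+1)I,\qquad H_\varepsilon:=\Delta_\varepsilon^{-1}.$$

By (A.1) applied to the added term, the corresponding form on $\Xi$ is

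$$\ell_t^\varepsilon(\xi)=\ell_t(\xi)-\varepsilon\Big\|\sum_j\sigma_j\xi_j\Big\|^2.$$

Thus $\nu_+(\ell_t^\varepsilon)\le p_*$.

We check that Theorem 1.2 applies to $H_\varepsilon$. A positive real matrix has at most simple poles at $0$ and $\infty$, with positive semidefinite residues [1]. The constant terms of its expansions there are positive semidefinite too, being limits of the Hermitian part of $Z(i\omega)$. Hence

$$\Delta_\varepsilon(s)=A_0+sA_1+O(s^2)\quad(s\to0),\qquad \Delta_\varepsilon(s)=s^2A_2+sA_3+O(1)\quad(s\to\infty),$$

with all $A_i\succ0$. So $H_\varepsilon$ is analytic at $0$ and is $O(s^{-2})$ at infinity.

In $\operatorname{Re}s>0$, the Hermitian part of $\Delta_\varepsilon(s)/s$ is at least $\varepsilon I$. Therefore $sH_\varepsilon(s)$ is bounded there and is positive real. It follows that $H_\varepsilon$ comes from a triple $(\Lambda,\Phi,D)$ satisfying Assumption 1.1, with $\Phi D^{-1}\Phi^T=0$ and with $F(t)\succeq0$ for $t\ge0$. The McMillan degree is subadditive and invariant under inversion, so $k\le\delta+2m\le J$.

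For small and for large $s>0$, the expansions give $\Delta_\varepsilon(s)\succ\Delta_\varepsilon(-s)\succ0$. By (1.6), $F(-s^2)\succ0$ for these $s$, and (1.7) holds.

To compute $\kappa$, define

$$v(\xi):=\sum_j(\sigma_jI-\Lambda)^{-1}D^{-1}\Phi^T\Delta_\varepsilon(\sigma_j)\xi_j.$$

Since $J\ge k$, the resolvents $(\sigma_jI-\Lambda)^{-1}$ span all polynomials in $\Lambda$. As in Lemma 2.2, $v$ therefore maps $(\mathbb R^m)^J$ onto $\mathbb R^k$. Also $\Phi v(\xi)=\sum_j\xi_j$, so $v(\Xi)=\ker\Phi$. The identity

$$\frac{z^2+t}{(\sigma-z)(\tau-z)}=1+\frac1{\sigma-\tau}\left(\frac{\tau^2+t}{\tau-z}-\frac{\sigma^2+t}{\sigma-z}\right),$$

evaluated at $z=\Lambda$ and combined with $\Phi D^{-1}\Phi^T=0$, gives $v(\xi)^TN(t)v(\xi)=\ell_t^\varepsilon(\xi)$. Consequently

$$\kappa(t)=m+\nu_+(\ell_t^\varepsilon)\le m+p_*.$$

By Theorem 1.2, $H_\varepsilon$ is the receptance of a passive model of order $m+p_*$. In coordinates with $B^T=\begin{bmatrix}I&0\end{bmatrix}$, its dynamic stiffness is $\Delta_\varepsilon$. A further change of coordinates of the form $\left[\begin{smallmatrix}I&0\\ *&*\end{smallmatrix}\right]$ preserves $\Delta_\varepsilon$ and achieves

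$$M+C+K=\operatorname{diag}\{\Delta_\varepsilon(1),I\}.$$

The three semidefinite matrices then stay bounded as $\varepsilon\to0$. Any accumulation point has $Q_{22}(1)=I$, so it is a semidefinite model with $p_*$ internal degrees of freedom. Its dynamic stiffness agrees with $\Delta(s)$ for all $s>0$ by continuity, and hence identically. ∎

## REFERENCES

[1] B. D. O. Anderson and S. Vongpanitlerd, *Network Analysis and Synthesis: A Modern Systems Theory Approach*, Prentice–Hall, Englewood Cliffs, NJ, 1973.

[2] Z.-J. Bai, D. Chu, and D. Sun, *A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure*, SIAM J. Sci. Comput., 29 (2007), pp. 2531–2561.

[3] E. Balmès, *New results on the identification of normal modes from experimental complex modes*, Mech. Systems Signal Process., 11 (1997), pp. 229–243.

[4] O. Brune, *Synthesis of a finite two-terminal network whose driving-point impedance is a prescribed function of frequency*, J. Math. and Phys., 10 (1931), pp. 191–236.

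[5] Y. Chabrillac and J.-P. Crouzeix, *Definiteness and semidefiniteness of quadratic forms revisited*, Linear Algebra Appl., 63 (1984), pp. 283–292.

[6] M. T. Chu, Y.-C. Kuo, and W.-W. Lin, *On inverse quadratic eigenvalue problems with partially prescribed eigenstructure*, SIAM J. Matrix Anal. Appl., 25 (2004), pp. 995–1020.

[7] I. Dorschky, T. Reis, and M. Voigt, *Balanced truncation model reduction for symmetric second order systems—A passivity-based approach*, SIAM J. Matrix Anal. Appl., 42 (2021), pp. 1602–1635; arXiv:2006.09170.

[8] K. Fan and G. Pall, *Imbedding conditions for Hermitian and normal matrices*, Canad. J. Math., 9 (1957), pp. 298–304.

[9] R. M. Foster, *Theorems regarding the driving-point impedance of two-mesh circuits*, Bell System Tech. J., 3 (1924), pp. 651–685.

[10] I. Gohberg, P. Lancaster, and L. Rodman, *Matrix Polynomials*, Academic Press, New York, 1982.

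[11] P. Lancaster and U. Prells, *Inverse problems for damped vibrating systems*, J. Sound Vibration, 283 (2005), pp. 891–914.

[12] P. Lancaster and I. Zaballa, *On the inverse symmetric quadratic eigenvalue problem*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 254–278.

[13] C.-K. Li and N.-S. Sze, *Canonical forms, higher rank numerical ranges, totally isotropic subspaces, and matrix equations*, Proc. Amer. Math. Soc., 136 (2008), pp. 3013–3023.

[14] D. G. Meyer and S. Srinivasan, *Balancing and model reduction for second-order form linear systems*, IEEE Trans. Automat. Control, 41 (1996), pp. 1632–1644.

[15] Y. M. Ram and S. Elhay, *An inverse eigenvalue problem for the symmetric tridiagonal quadratic pencil with application to damped oscillatory systems*, SIAM J. Appl. Math., 56 (1996), pp. 232–244.

[16] F. Tisseur and K. Meerbergen, *The quadratic eigenvalue problem*, SIAM Rev., 43 (2001), pp. 235–286.

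[17] D. C. Youla and P. Tissi, *N-port synthesis via reactance extraction, Part I*, IEEE Internat. Convention Record, 14 (1966), pp. 183–208.
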